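# The Price of Solving the Bellman Equations: Tight Regret Bounds for Deterministic Local Updates in Episodic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning in episodic Markov decision processes (MDPs) with $L$ layers, $K$ actions, known transitions and full information. Zimin and Neu asked whether their algorithm O-REPS is strictly better than updating the policy with values obtained from the Bellman equations. We answer this question for all *Bellman learners*, in which every state computes its action distribution from its own past losses and action values by an arbitrary deterministic rule. For $L\ge8$ and $K\ge2$ we construct one MDP with at most $KL^2$ states on which the following holds for every number of episodes $T\ge K^4L^5\log K$. Every Bellman learner that uses the action values only through the advantages has worst-case regret $\Omega(L^2\sqrt{T\log K})$. Every Bellman learner has worst-case regret $\Omega(L^{3/2}\sqrt{T\log K})$. O-REPS, started at the occupancy measure of maximal entropy, has regret $O(L\sqrt{T\log(KL)})$. Both lower bounds are tight up to constants. The first is matched by exponential weights, and we match the second by replacing the factor $e^{-\eta Q}$ in that algorithm with $1-\eta Q$.

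## 1 Introduction

In this paper, we compare two approaches to learning in an episodic MDP whose losses change arbitrarily between episodes. The first approach is local. After each episode, the learner evaluates its policy by solving the Bellman equations, and each state passes its action values to its own prediction algorithm. The second approach is global: the learner updates the probabilities of all state-action pairs together by solving a convex program.

The local approach is due to Even-Dar et al. [6], whose algorithm MDP-E runs exponential weights in every state. The same update is the tabular natural policy gradient method [1]. For $L$ layers, $K$ actions and $T$ episodes with full information, Neu et al. [11] bound its regret by $O(L^2\sqrt{T\log K})$. Zimin and Neu [14] introduced the global algorithm O-REPS, whose bound is linear in $L$ up to a logarithm of the number of states. They observed that the two algorithms differ mainly in their value functions, and asked whether those of O-REPS are strictly better than the solutions of the Bellman equations. Recent work improves the local approach by changing the values. Schlisselberg et al. [13] add a variance bonus and obtain regret $O(L^{3/2}\sqrt{T\log K})$, and Li and Tsuchiya [10] use regularized action values under bandit feedback. These upper bounds leave open whether the factor $L^2$ is real, and whether a better local rule could remove it.

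We determine the best rate attainable by deterministic local rules that are fed with Bellman values. The rules may differ between states and may be designed for the given MDP. For $L\ge 8$, $K\ge2$ and $T\ge K^4L^5\log K$, the worst-case regret on one MDP with at most $KL^2$ states is as follows.

| Learner | Regret | Lower bound | Upper bound |
|---|---|---|---|
| Best local rule based on advantages | $\Theta(L^2\sqrt{T\log K})$ | Theorem 1 | [11] |
| Best local rule based on action values | $\Theta(L^{3/2}\sqrt{T\log K})$ | Theorem 2 | Theorem 3 |
| O-REPS with maximum-entropy start | $O(L\sqrt{T\log(KL)})$ | | [14] |

For $K=L$, the first and last rows differ by a full factor of order $L$. The first two rows show that the state value, which is usually subtracted as an irrelevant baseline, is worth a factor $\sqrt L$ to a local rule. Section 5 compares these results with earlier work and explains why the starting point of O-REPS matters.

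Random variables are set in boldface, logarithms are natural, and $\mathbb I\{\cdot\}$ denotes an indicator.

## 2 Problem definition

The state space $\mathcal X$ is a disjoint union of layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$, and the action space is $\mathcal A=\{1,\dots,K\}$ with $K\ge2$. The known transition function $P$ leads from each layer to the next. In episode $t$, the learner commits to a stochastic policy $\pi_t$ and then observes the whole loss function $\ell_t:\mathcal X\times\mathcal A\to[0,1]$. The *Bellman equations* of the episode are $V_t(x_L)=0$ and

$$
Q_t(x,a)=\ell_t(x,a)+\sum_{x'}P(x'|x,a)V_t(x'),\qquad V_t(x)=\sum_a\pi_t(a|x)Q_t(x,a).
$$

Let $L_T(\pi)$ be the expected total loss of a fixed policy $\pi$ over $T$ episodes. The regret is

$$
\widehat{\mathfrak R}_T=\sum_{t=1}^TV_t(x_0)-\min_\pi L_T(\pi).
$$

**Definition 1.** A *Bellman learner* is a family of deterministic maps $F_{x,t}$, which may depend on the MDP and on $T$, that selects

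$$
\pi_t(\cdot|x)=F_{x,t}\Big(\big(\ell_s(x,\cdot),\,Q_s(x,\cdot)\big)_{s<t}\Big).
$$

It is *advantage-based* if no output changes when each vector $Q_s(x,\cdot)$ is shifted by an arbitrary multiple of $(1,\dots,1)$.

Equivalently, an advantage-based learner can be run on $Q_s(x,\cdot)-V_s(x)$ in place of $Q_s(x,\cdot)$. Examples are exponential weights, regret matching [8] and AdaHedge [5]. The class also contains mirror descent and Follow-the-Regularized-Leader on the simplex, with any regularizer, any initial distribution, and any step sizes computed from the past advantages of the state.

For comparison, we recall the guarantee of O-REPS. Let $\Delta(M)$ be the set of occupancy measures of the MDP $M$, and let $D(q\|q')=\sum_{x,a}q(x,a)\log\frac{q(x,a)}{q'(x,a)}$ for $q,q'\in\Delta(M)$. O-REPS selects

$$
q_{t+1}=\arg\min_{q\in\Delta(M)}\big\{\eta\langle q,\ell_t\rangle+D(q\|q_t)\big\}.
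$$

By the proof of [14, Theorem 2], its regret is at most $\eta LT+\max_qD(q\|q_1)/\eta$. If $q_1$ has maximal entropy in $\Delta(M)$, then $D(q\|q_1)\le L\log(|\mathcal X|K/L)$, and tuning $\eta$ gives

$$
\widehat{\mathfrak R}_T\le2L\sqrt{T\log(|\mathcal X|K/L)}.\tag{1}
$$

## 3 The construction: a road with exits

Fix $L\ge8$ and put

$$
n=\lfloor L/4\rfloor\ge L/6,\qquad b=L/16\ge1/2.
$$

The MDP $M_{L,K}$ has deterministic transitions and consists of $n$ *blocks* followed by a final chain.

- Block $j$ begins with a *junction* $u_j$ in layer $2j-2$, where $u_1=x_0$. Action $i$ at $u_j$ leads to a *switch* $y_{j,i}$.
- At $y_{j,i}$, action $1$ *stays* on the road and leads to $u_{j+1}$. Every other action *leaves* the road and enters a private chain $C_{j,i}$, which has one state in each of the layers $2j,\dots,L-1$.
- The final chain begins at $u_{n+1}$ and has one state in each of the layers $2n,\dots,L-1$.

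Within a chain all actions lead to the next state, and every chain ends in $x_L$. Each chain has at least $L/2$ states. Each layer has at most $nK+1\le KL/2$ states, so $|\mathcal X|\le KL^2$ and (1) is at most $2L\sqrt{T\log(K^2L)}$.

We want every junction to face a prediction problem with losses of order $L$ while the comparator stays on the road. There are two obstacles. A rule that knew which action continues along the road could keep its regret against that action very small [7], and the switches could reveal this action through their behavior. Also, $n$ fluctuations of order $L$ must fit into values that never exceed $L$. This section deals with the first obstacle, and Lemma 2 with the second.

We specify loss functions relative to the learner's current policy.

**Proposition 1.** *Fix a policy $\pi$, a number $w$, tolls $c_{j,i}\in[0,1]$ and offsets $e_{j,i}\in[-2b,2b]$. Let $p_{j,i}=1-\pi(1|y_{j,i})$ be the probability of leaving, and define*

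$$
d_{j,i}=(1-p_{j,i})c_{j,i}+p_{j,i}e_{j,i},\qquad g_j=\sum_i\pi(i|u_j)d_{j,i},\qquad w_j=w+\sum_{m=j}^{n}g_m .
$$

*Suppose that $|w_j-4b|\le2b$ for $j=1,\dots,n+1$. Charge $c_{j,i}$ for staying at $y_{j,i}$, and charge nothing for leaving or at junctions. Spread a total loss of $w$ evenly over the final chain, and a total loss of $w_{j+1}+e_{j,i}$ evenly over $C_{j,i}$, with the same loss for all actions. Then all losses lie in $[0,1]$, and the values of $\pi$ satisfy $V(u_j)=w_j$ and*

$$
Q(u_j,i)=w_{j+1}+d_{j,i},\qquad
Q(y_{j,i},a)=w_{j+1}+\begin{cases}c_{j,i}&\text{if }a=1,\\ e_{j,i}&\text{if }a\ne1.\end{cases}\tag{2}
$$

*Proof.* Every chain total lies in $[0,8b]=[0,L/2]$, so the losses lie in $[0,1]$. We have $V(u_{n+1})=w=w_{n+1}$. If $V(u_{j+1})=w_{j+1}$, the formula for $Q(y_{j,i},\cdot)$ holds by construction. Averaging it under $\pi$ gives $Q(u_j,i)=V(y_{j,i})=w_{j+1}+d_{j,i}$. Averaging again gives $V(u_j)=w_{j+1}+g_j=w_j$. □

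We call a block *neutral* if all its tolls and offsets are zero. A neutral block has $g_j=0$ under every policy.

We next describe an attack on a single block $j$ against a given Bellman learner. It starts from a *history*, which is a possibly empty sequence of loss functions that have already been played. Its input is a sequence $z_1,\dots,z_\tau\in\{0,1\}^K$. It constructs $K$ continuations of the history at once, one for each *scenario* $\sigma\in\mathcal A$, and simulates the learner on all of them. In scenario $\sigma$, the comparator will use the switch $y_{j,\sigma}$.

---

**For** $t=1,\dots,\tau$:

1. Let $p^\sigma_{t,i}$ be the learner's current probability of leaving at $y_{j,i}$ in scenario $\sigma$. Call the episode *active* if $p^\sigma_{t,i}\ge1/2$ for **all** pairs $(\sigma,i)$ with $i\ne\sigma$. Otherwise call it *idle*.
2. In each scenario $\sigma$, make all other blocks neutral and give $y_{j,\sigma}$ zero toll and zero offset.
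3. If the episode is active, set $w=4b+bz_t(\sigma)$. For $i\ne\sigma$, set
$$c^\sigma_{t,i}=0,\qquad e^\sigma_{t,i}=b\,\big(z_t(i)-z_t(\sigma)\big)/p^\sigma_{t,i}.$$
4. If the episode is idle, set $w=4b$. For $i\ne\sigma$ with $p^\sigma_{t,i}<1/2$, set
$$c^\sigma_{t,i}=p^\sigma_{t,i}/(1-p^\sigma_{t,i}),\qquad e^\sigma_{t,i}=-1,$$
and give the remaining switches zero toll and zero offset.
5. In each scenario, play the loss function of Proposition 1.

---

Figure 1: The attack on block $j$.

In an active episode $d_{j,i}=b(z_t(i)-z_t(\sigma))$, and in an idle episode $d_{j,i}=0$. Hence all the numbers $w_1,\dots,w_{n+1}$ lie in $[4b,5b]$. The tolls and offsets are also in range, so Proposition 1 applies.

By (2), the junction observes $Q(u_j,i)=4b+bz_t(i)$ in active episodes and $Q(u_j,i)=4b$ in idle ones. These observations are the same in all scenarios. Its action distribution $\rho_t$ in episode $t$ is therefore a function of $z_1,\dots,z_{t-1}$ that does not depend on $\sigma$. The numbers $p^\sigma_{t,i}$, and whether episode $t$ is active, are also determined by $z_1,\dots,z_{t-1}$. In scenario $\sigma$, the learner's loss in episode $t$ is $w+g_t^\sigma$, where

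$$
g^\sigma_t=\mathbb I\{t\text{ is active}\}\;b\,\big(\langle\rho_t,z_t\rangle-z_t(\sigma)\big).\tag{3}
$$

## 4 Analysis

Our main result is the following lower bound.

**Theorem 1.** *Let $L\ge8$, $K\ge2$ and $T\ge K^4L^4\log K$. For every advantage-based Bellman learner on $M_{L,K}$ there is a fixed loss sequence such that*

$$
\widehat{\mathfrak R}_T\ge\frac{1}{2400}\,L^2\sqrt{T\log K}.
$$

We first analyze one block. For an attack of length $\tau$, put $\varepsilon=\sqrt{\log K/(8\tau)}$. Let $\nu_\sigma$ be the product distribution on $\{0,1\}^K$ in which coordinate $\sigma$ has mean $1/2-\varepsilon$ and all other coordinates have mean $1/2$. Under $\mathbb E_\sigma$, the inputs $\mathbf z_1,\dots,\mathbf z_\tau$ are independent with law $\nu_\sigma$. Hiding one slightly better coordinate in this way is a standard device [2].

**Lemma 1.** *Consider a Bellman learner, a block $j$, an integer $\tau\ge K^4L^4\log K$ and a history of at most $T-\tau$ episodes. Assume that*

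*(a) the learner's regret is at most $R=L^2\sqrt{\tau\log K}/100$ on every sequence of $T$ loss functions;*

*(b) for every $i$, some path through $C_{j,i}$ has total loss on the history no larger than the learner's.*

*Then there is a scenario $\sigma$ such that*

$$
\mathbb E_\sigma\Big[\sum_{t=1}^\tau\mathbf g^\sigma_t\Big]\ge\frac{L\sqrt{\tau\log K}}{400}.
$$

*Proof.* We first show that idle episodes are rare. Fix $i\ne\sigma$, and let $N^\sigma_i$ be the number of episodes with $p^\sigma_{t,i}<1/2$. In scenario $\sigma$, the path from (b) has loss $w+e^\sigma_{t,i}$ in episode $t$ of the attack, so the learner's loss exceeds it by $g^\sigma_t-e^\sigma_{t,i}$. This difference is $1$ in the episodes counted by $N_i^\sigma$ and $0$ in all other idle episodes. Append zero losses until the sequence has length $T$. By (a) and (b), every input sequence satisfies

$$
N^\sigma_i+\sum_{t\text{ active}}\big(g^\sigma_t-e^\sigma_{t,i}\big)\le R.\tag{4}
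$$

Now take any $\sigma'$, possibly different from $\sigma$. Under $\nu_{\sigma'}$, the means of any two coordinates differ by at most $\varepsilon$. In an active episode, conditionally on the earlier inputs, $\mathbf g_t^\sigma$ thus has mean at least $-b\varepsilon$ and $\mathbf e^\sigma_{t,i}$ has mean at most $2b\varepsilon$. Taking expectations in (4) gives

$$
\mathbb E_{\sigma'}[\mathbf N^\sigma_i]\le R+3b\varepsilon\tau\le2R,
$$

where the last step uses $L\ge8$. Every idle episode is counted by one of the fewer than $K^2$ numbers $N_i^\sigma$. Under each $\mathbb E_{\sigma'}$, the expected number of idle episodes is therefore at most

$$
2K^2R=\frac{K^2L^2\sqrt{\tau\log K}}{50}\le\frac{\tau}{50}.\tag{5}
$$

Next we show that the junction cannot identify the scenario. Let $\mathbb E_0$ refer to uniformly distributed inputs, and let $\boldsymbol\Lambda_\sigma$ be the density of $\nu_\sigma^{\otimes\tau}$ with respect to the uniform distribution. Then $\mathbb E_0[\boldsymbol\Lambda_\sigma^2]=(1+4\varepsilon^2)^\tau\le\sqrt K$. Since $\rho_t$ is the same probability vector in all scenarios,

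$$
\frac1K\sum_\sigma\mathbb E_\sigma[\boldsymbol\rho_t(\sigma)]
\le\frac1K\,\mathbb E_0\Big[\max_\sigma\boldsymbol\Lambda_\sigma\Big]
\le\frac1K\Big(\sum_\sigma\mathbb E_0[\boldsymbol\Lambda_\sigma^2]\Big)^{1/2}
\le K^{-1/4}.\tag{6}
$$

By (3), the conditional mean of $\mathbf g_t^\sigma$ under $\mathbb E_\sigma$ is $\mathbb I\{t\text{ is active}\}\,b\varepsilon(1-\boldsymbol\rho_t(\sigma))$. Together with (5) and (6), this gives

$$
\frac1K\sum_\sigma\mathbb E_\sigma\Big[\sum_t\mathbf g^\sigma_t\Big]
\ge b\varepsilon\tau\Big(1-2^{-1/4}-\frac1{50}\Big)
\ge\frac{b\varepsilon\tau}{8}\ge\frac{L\sqrt{\tau\log K}}{400}.
$$

Some scenario is at least as large as this average. □

To attack all blocks at once, we couple their inputs so that the fluctuations cancel along the road. The input distribution of each block stays the same.

**Lemma 2.** *Suppose that $2n\varepsilon\le1$. For $j=1,\dots,n$, let $f_j(z)=a_jb(\langle\rho^j,z\rangle-z(\sigma_j))$, where $a_j\in\{0,1\}$, $\sigma_j\in\mathcal A$ and $\rho^j$ is a probability vector. There are random vectors $\mathbf z^1,\dots,\mathbf z^n$ with marginal laws $\nu_{\sigma_1},\dots,\nu_{\sigma_n}$ that always satisfy*

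$$
\Big|\sum_{m=j}^nf_m(\mathbf z^m)\Big|\le2b\qquad\text{for all }j.
$$

*Proof.* We have $|f_j|\le b$, and complementing all bits of $z$ changes the sign of $f_j(z)$.

Draw $n$ independent uniform vectors. Going from $j=n$ down to $j=1$, complement the $j$-th vector if necessary, so that the product of its $f_j$-value with the sum accumulated so far is nonpositive. All partial sums then lie in $[-b,b]$. Now toss one fair coin, and on heads complement all $n$ vectors. This preserves the bound. It also makes each vector uniform again, because, given the original draws, each vector equals its original value or the complement with probability $1/2$ each.

Finally, use independent randomness to select at most one index, choosing each $j$ with probability $2\varepsilon$. If $j$ is selected, set coordinate $\sigma_j$ of the $j$-th vector to zero. The $j$-th vector now has law $\nu_{\sigma_j}$. At most one summand has changed, and by at most $b$. □

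*Proof of Theorem 1.* Take $\tau=T$. If assumption (a) of Lemma 1 fails, the theorem holds. Otherwise, apply the lemma to each block $j$ with the empty history, for which (b) is trivial, and let $\sigma_j$ be the resulting scenario. We call scenario $\sigma_j$ of this attack the *solo run* of block $j$. The assumption on $T$ implies $2n\varepsilon\le1$.

We build one random loss sequence, together with inputs $\mathbf z^j_t$ for all blocks, and maintain the following invariant. Before episode $t$, the junction and the switches of each block $j$ have seen the same losses as in its solo run on $\mathbf z^j_1,\dots,\mathbf z^j_{t-1}$. They have also seen the same action values, up to one additive constant per episode. Since the learner is advantage-based, these states then use the same action distributions in episode $t$ as in the solo run.

Given the past, formula (3) for the solo run of block $j$ defines a function $f_j$ of the next input, of the form required by Lemma 2. Draw $(\mathbf z^1_t,\dots,\mathbf z^n_t)$ from the coupling in that lemma. Give every block the tolls and offsets of episode $t$ of its solo run, and set $w=4b$.

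The quantities in Proposition 1 now satisfy $g_j=f_j(\mathbf z_t^j)$. Lemma 2 gives $|w_j-4b|\le2b$, so the proposition yields a valid loss function. By (2), the other blocks affect the action values at the junction and switches of block $j$ only through the common term $w_{j+1}$. The invariant is therefore preserved.

Consider the path that visits $y_{1,\sigma_1},\dots,y_{n,\sigma_n}$ and always stays on the road. It pays no tolls, so its loss is $4b$ in every episode. The learner's loss is $w_1=4b+\sum_jg_j$. For each $j$, the conditional law of $\mathbf z^j_t$ given all earlier episodes is $\nu_{\sigma_j}$. Hence $\mathbf z^j_1,\dots,\mathbf z^j_T$ are independent with this law. Summing the conclusion of Lemma 1 over the blocks, the expected regret is at least

$$
n\cdot\frac{L\sqrt{T\log K}}{400}\ge\frac{L^2\sqrt{T\log K}}{2400}.
$$

Some realization of the losses has at least this regret. The learner is deterministic, so this realization can be fixed before the first episode. □

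A rule that is not advantage-based can react to the term $w_{j+1}$ in (2), which breaks the invariant above. We can still attack the blocks one after another.

**Theorem 2.** *Let $L\ge8$, $K\ge2$ and $T\ge K^4L^5\log K$. For every Bellman learner on $M_{L,K}$ there is a fixed loss sequence such that*

$$
\widehat{\mathfrak R}_T\ge\frac1{1400}\,L^{3/2}\sqrt{T\log K}.
$$

*Proof.* Let $\tau=\lfloor T/n\rfloor$, so that $\tau\ge T/(2n)\ge T/L\ge K^4L^4\log K$. If assumption (a) of Lemma 1 fails, some sequence has regret above $L^{3/2}\sqrt{T\log K}/100$. So assume that (a) holds, and write $G=L\sqrt{\tau\log K}/400$.

We attack blocks $1,\dots,n$ in this order, for $\tau$ episodes each. Suppose that the first $j-1$ attacks have been fixed, with scenarios $\sigma_1,\dots,\sigma_{j-1}$, and that the sum of (3) is at least $G$ in each of them. Consider any path that reaches $u_j$ through the switches $y_{1,\sigma_1},\dots,y_{j-1,\sigma_{j-1}}$. Blocks $j,\dots,n$ have been neutral so far, so this path had loss exactly $w$ in every episode. The learner's total loss exceeds that of the path by at least $(j-1)G\ge0$.

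Thus (b) holds for block $j$. Lemma 1 provides a scenario $\sigma_j$ and an input sequence for which the sum of (3) is again at least $G$. After the last attack, append zero losses. The regret is at least

$$
nG\ge\frac{L}{400}\sqrt{\frac{nT\log K}{2}}\ge\frac{L^{3/2}\sqrt{T\log K}}{1400}.\qquad\square
$$

The weaker exponent in Theorem 2 is the correct one. It is attained by running the Prod rule of Cesa-Bianchi et al. [3] on the unmodified action values. Start with the uniform policy and set

$$
\pi_{t+1}(a|x)=\pi_t(a|x)\,\frac{1-\eta Q_t(x,a)}{1-\eta V_t(x)}.\tag{7}
$$

This is a Bellman learner. It can also be viewed as reward-weighted regression [4, 12] with a large constant added to the returns.

**Theorem 3.** *Let $1/\eta=L+\sqrt{LT/\log K}$. In every layered MDP with $L$ layers and $K\ge2$ actions, and for every loss sequence, the update (7) satisfies*

$$
\widehat{\mathfrak R}_T\le3L^{3/2}\sqrt{T\log K}.
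$$

*Proof.* On $[0,L]$, the function $\phi(v)=-\frac1\eta\log(1-\eta v)$ is convex and satisfies $\phi(v)\ge v$ and $\phi'(v)\le1/(1-\eta L)$. Let $\Phi(x)=\sum_t\phi(V_t(x))$. Multiplying (7) over all episodes and using $\pi_{T+1}(a|x)\le1$ gives, for every $(x,a)$,

$$
\Phi(x)\le\sum_t\phi(Q_t(x,a))+\frac{\log K}{\eta}.
$$

The Bellman equation, the bound on $\phi'$ and Jensen's inequality give

$$
\phi(Q_t(x,a))\le\frac{\ell_t(x,a)}{1-\eta L}+\sum_{x'}P(x'|x,a)\,\phi(V_t(x')).
$$

Combine these two inequalities at each of the $L$ steps of a trajectory of an arbitrary policy $\pi$, and take expectations. Since $\Phi(x_L)=0$, we obtain

$$
\sum_tV_t(x_0)\le\Phi(x_0)\le\frac{L_T(\pi)}{1-\eta L}+\frac{L\log K}{\eta}.
$$

Write $1/\eta=L+\lambda$, so that $1/(1-\eta L)=1+L/\lambda$. Using $L_T(\pi)\le LT$,

$$
\widehat{\mathfrak R}_T\le\frac{L^2T}{\lambda}+\lambda L\log K+L^2\log K=2L^{3/2}\sqrt{T\log K}+L^2\log K.
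$$

This proves the claim when $T\ge L\log K$. For smaller $T$, it follows from $\widehat{\mathfrak R}_T\le LT$. □

## 5 Conclusions and future work

**Comparison with previous results** Theorem 1 shows that the full-information bound of Neu et al. [11] has the right order in $L$, $K$ and $T$ when $T$ is large. Neither a sharper analysis nor a different deterministic advantage-based rule can improve that order. Theorem 2 and (1) answer the question of Zimin and Neu in the episodic, full-information setting: for large $L$ and $T$, O-REPS has smaller worst-case regret on $M_{L,K}$ than every Bellman learner.

The closest lower bounds that we know of are the following. Schlisselberg et al. [13] prove the bound $\Omega\big(L\sqrt{T\min\{L\log K,\log(|\mathcal X|K/L)\}}\big)$ for arbitrary algorithms. It never exceeds the order $L^{3/2}\sqrt{T\log K}$, and it reaches that order only with exponentially many states. They also discuss an obstacle for updates with a shared learning rate, and suggest data-adaptive, state-dependent rates. By Theorem 2, such rates cannot give the O-REPS guarantee within the class of Bellman learners. Levy et al. [9] prove a lower bound for local algorithms that learn from sampled trajectory returns. Their difficulty comes from the noise in those returns, whereas our learners receive exact values.

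The algorithms of [10, 13] modify the values that are passed between states, so they are not Bellman learners. Theorem 1 shows that exponential weights cannot reach the rate of [13] with unmodified values. Theorem 3 reaches that rate without a bonus, by changing the update instead.

**The starting point of O-REPS** We stated (1) for the occupancy measure of maximal entropy, while [14] starts from the uniform policy. The proof there bounds $D(q\|q_1)$ by a difference of entropies, which is valid for the maximum-entropy start. On our example the distinction matters.

**Lemma 3.** *Fix $L\ge8$ and $K\ge2$. Run O-REPS on $M_{L,K}$ from the uniform policy, with $\eta=\sqrt{\log(|\mathcal X|K/L)/T}$ and the constant loss $\ell(x,a)=\mathbb I\{a\ne1\}$. As $T\to\infty$,*

$$
\widehat{\mathfrak R}_T\ge(1-o(1))\,\frac{L^2\log K}{12}\sqrt{\frac{T}{\log(K^2L)}}.
$$

*Proof.* Let $q^\star$ be the occupancy measure of always playing action 1. It is the only occupancy measure with zero loss. The iterates are positive, so first-order optimality makes $\eta\ell+\log(q_{t+1}/q_t)$ orthogonal to all differences of occupancy measures. Hence

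$$
\eta\langle q_t-q^\star,\ell\rangle=D(q_t\|q_{t+1})+\langle q^\star,\log(q_{t+1}/q_t)\rangle,
$$

and summing gives $\eta\widehat{\mathfrak R}_T\ge\langle q^\star,\log(q_{T+1}/q_1)\rangle$.

Summing the optimality conditions also shows that $q_{T+1}$ minimizes $\eta T\langle q,\ell\rangle+D(q\|q_1)$. Since $\eta T\to\infty$, we have $q_{T+1}\to q^\star$, so our lower bound on $\eta\widehat{\mathfrak R}_T$ tends to $D(q^\star\|q_1)$. The uniform policy reaches the final chain with probability $K^{-n}$, and therefore $D(q^\star\|q_1)\ge(L/2)\,n\log K\ge L^2\log K/12$. Finally, $\eta\le\sqrt{\log(K^2L)/T}$. □

For large $L$ this exceeds (1). The full-information bound of [14] thus fails for the uniform start, and holds once that start is replaced by the maximum-entropy one.

**Open problems** Our lower bounds concern deterministic updates of stochastic policies, because the attack simulates the learner in scenarios that are never played. They do not cover rules whose action distributions depend on hidden random choices. They also do not cover rules that use non-local quantities, such as visitation probabilities or a step size set by a global trust region. It would be interesting to know how much such information is needed to improve on $L^2$. We have not optimized the thresholds on $T$, and the corresponding rates for bandit feedback and for continuing tasks are not addressed here.
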